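# An $n$-to-$1$ Bidder Reduction for Unextracted Surplus and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *loss* of a mechanism is the first-best surplus minus its revenue. We consider $n$ additive bidders and $k$ items, with all $nk$ values independent and finitely supported, and with an arbitrary feasibility constraint on each item. We prove that the minimum loss of a Bayesian mechanism is attained, up to a universal constant factor, by a *Ladder Auction*. Each bidder takes one of logarithmically many nested price plans from a randomly drawn menu and pays its entry fee. Every item is then allocated separately. It follows that if the optimal auction extracts a $1-\epsilon$ fraction of the surplus, a Ladder Auction extracts $1-O(\epsilon)$. It also follows that in multi-item procurement a Ladder Auction pays at most a constant times the optimal expected payment. Bayesian incentives are necessary: dominant strategies can cost a factor $\Omega(k)$ in both settings, even with two i.i.d. bidders. Our results are existence theorems, and we give no efficient algorithm.

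## 1 Introduction

Suppose that $k$ items are to be sold to $n$ additive bidders with independent values. Yao [17] reduced this problem to one-bidder problems, and showed that per-item prices and entry fees collect a constant fraction of the optimal revenue. His paper asks whether simple mechanisms can achieve the optimum, and how much is given up by insisting on dominant strategies.

A constant-fraction guarantee leaves two important cases unexplained. With many items the optimal auction often collects nearly all of the surplus, and what distinguishes a good mechanism is the small part that it misses. In procurement every task must be assigned and the payment is to be minimized, so a mechanism cannot afford to fail with constant probability. Both cases are governed by the *loss*, the first-best surplus minus the revenue. Can a simple mechanism approximate the optimal loss, uniformly over $n$, $k$ and the distributions?

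We show that it can, for independent and finitely supported values. In a *Ladder Auction* the items are linked only through each bidder's choice among a few nested price plans. Its loss is within a universal constant of the Bayesian optimum. Each item may have its own feasibility constraint, which need not be downward closed. Thus the result covers auctions, procurement and public goods. The mechanism is randomized, Bayesian incentive compatible and interim individually rational. We also show that Yao's constant-factor equivalence between Bayesian and dominant-strategy mechanisms fails for the loss.

Competition is the main difficulty. An item that one bidder declines may have to go to another, so an error in one bidder's allocation cannot simply be written off. Moreover, the best way to place leftover items may be to give them to the bidder with the most exceptional type. This is a rare event for each bidder, but it happens to somebody. We therefore prove a one-bidder theorem that gives up *no fraction of the surplus*, including the surplus created on rare events. Only the bidder's rent is approximated.

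*Related Work:* Constant-factor revenue guarantees were obtained for one additive bidder by Babaioff et al. [3], with production costs by Ma and Simchi-Levi [14], and for many bidders in [17, 5, 6]. Convergence to the first best with many goods goes back to Armstrong [2], who also studied menus of two-part tariffs, and to Bakos and Brynjolfsson [4]; see also Jackson and Sonnenschein [12]. Frick et al. [8] show that bundling converges at the optimal rate in an asymptotic one-buyer model. Yao [18] separated Bayesian from dominant-strategy revenue for independent values, and Yin [19] solves the Bayesian problem and quantifies the separation for uniform values. We know of no earlier constant-factor guarantee for the loss with many bidders and general independent distributions.

The passage from one bidder to many uses known ideas. These are reduction through interim rules [1], convex prices for winning probabilities [13, 19], and surrogate types [10]. The new ingredient is Theorem 1. Its proof borrows the doubly exponential scales of Talagrand's chaining [16], a conditioning argument of Csiszár [7], and the entropic proof of Chang's inequality [11].

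## 2 Preliminaries

### 2.1 Basic Concepts

Bidder $i$ has value $x_i^j$ for item $j$, and his values add across items. Throughout the paper the $nk$ values are **independent real random variables with finite supports**. Let $\omega$ be the smallest probability of a support point, and let $H$ be the least positive integer with $e^{-2^H}<\omega^k$. Thus $H=O(\log(2+k\ln(1/\omega)))$.

Item $j$ has a nonempty set $\mathcal A^j\subseteq\{0,1\}^n$ of feasible allocations. In an *auction*, values are nonnegative and each item goes to at most one bidder. In *procurement*, $-x_i^j\ge0$ is a cost and each item goes to exactly one bidder.

A mechanism maps reports to a random feasible allocation and to payments. Let $q_i^j(x_i)$ and $u_i(x_i)$ be bidder $i$'s interim winning probability and interim utility when everyone is truthful. The mechanism is *BIC* if truthful reporting maximizes interim utility, and *BIR* if $u_i\ge0$. It is *DSIC* and *DSIR* if these conditions hold for every fixed report of the other bidders, in expectation over its coins. With one bidder we write IC and IR.

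The first-best surplus is $FB=\sum_jE\max_{a\in\mathcal A^j}\sum_ia_ix_i^j$. For a mechanism $M$, define
$$DIST(M)=FB-\sum_{i,j}E[x_i^jq_i^j(x_i)],\qquad RENT(M)=\sum_iE\,u_i(x_i).$$
Both are nonnegative if $M$ is BIR. Their sum $LOSS(M)$ equals $FB$ minus the expected revenue.

### 2.2 Plans and Ladders

When there is one bidder, we write items as subscripts. Let $T_j$ be the support of $X_j$, with least element $l_j$. Inside an integral, a function on $T_j$ is extended to a right-continuous step function. An omitted upper limit means $\max T_j$.

**Definition 2.1.** A *plan* $a$ consists of nondecreasing functions $a_j:T_j\to[0,1]$. Put $V_j(z)=\int_{l_j}^za_j$ and $V(x)=\sum_jV_j(x_j)$. A bidder who reports $z$ for item $j$ receives it with probability $a_j(z)$ and pays $za_j(z)-V_j(z)$.

A plan sells the items separately. It is truthful, and type $x$ obtains utility $V(x)$ from it.

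**Definition 2.2.** A *ladder* is a list of plans that is decreasing in the pointwise order, with an entry fee for each plan. Each type is assigned a plan that maximizes $V(x)$ minus the fee. We require this maximum to be nonnegative for every type.

## 3 Main Results

We begin with one bidder. Suppose that supplying item $j$ with probability $b$ costs $\kappa_j(b)$. The *net surplus* of a mechanism is
$$S_\kappa(M)=\sum_jE\big[X_jq_j(X)-\kappa_j(q_j(X))\big].$$

**Theorem 1 [Ladder Theorem].** *There is a universal constant $C\ge1$ with the following property. Take one bidder with independent, finitely supported values, any convex piecewise linear $\kappa_1,\dots,\kappa_k:[0,1]\to\mathbb R$, and any IC-IR mechanism $M$. Then some ladder $L$ with at most $H+2$ plans satisfies*
$$S_\kappa(L)-\frac1C\,RENT(L)\ \ge\ S_\kappa(M)-RENT(M).$$

The coefficient of $S_\kappa$ is the same on both sides. This allows the costs $\kappa_j$ to stand for the other bidders in the following mechanism.

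> **Ladder Auction**
>
> Each bidder is given a ladder, drawn independently from a distribution fixed in advance for him. He reports his type, is assigned his best plan, and pays its fee and item prices. His *bid* on item $j$ is the probability that the plan promises him for that item.
>
> Item $j$ is allocated by a rule that sees only the $n$ bids on item $j$. Against truthful opponents, the rule makes a bid $b$ win with probability $b$.

Every Ladder Auction is BIC and BIR.

**Theorem 2.** *Let the $nk$ values be independent and finitely supported, and let the sets $\mathcal A^j$ be arbitrary. For every BIC-BIR mechanism $M$ there is a Ladder Auction $M'$, with at most $H+2$ plans in each ladder, such that*
$$DIST(M')+\frac1C\,RENT(M')\le LOSS(M).$$
*In particular, $LOSS(M')\le C\cdot LOSS(M)$.*

**Corollary.** *Under the same assumptions:*

*(a) If the optimal auction has revenue $(1-\epsilon)FB$, some Ladder Auction has revenue at least $(1-C\epsilon)FB$.*

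*(b) In procurement, let $c^*$ be the expected efficient cost and $P^*$ the least expected payment of a BIC-BIR mechanism. Some Ladder Auction pays at most $c^*+C(P^*-c^*)\le CP^*$ in expectation.*

No dominant-strategy mechanism has such a guarantee. In particular, the mechanisms of [17] do not.

**Theorem 3.** *For every $k\ge2$ there are instances with two bidders, $k$ items and i.i.d. two-point values such that:*

*(a) in procurement, a BIC-BIR mechanism pays at most $5/k$ in expectation, while every DSIC-DSIR mechanism pays at least $1/16$;*

*(b) in an auction, a BIC-BIR mechanism has loss at most $4/k$, while every DSIC-DSIR mechanism has loss at least $1/16$.*

The number of plans is also close to best possible. For $\omega=1/2$, Theorem 2 uses $O(\log k)$ plans, and the next result shows that $\Omega(\log k/\log\log k)$ are needed.

**Theorem 4.** *For all integers $R\ge1$ and $N\ge2$ there is a one-bidder auction with at most $2N^{R+2}$ items, each uniform on two values, in which every IR menu of $R$ plans with fees has loss at least $\sqrt N/(32(R+1))$ times the optimum.*

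Theorem 1 is proved in Sections 4 and 5, Theorem 2 in Section 6, Theorem 3 in Section 7, and Theorem 4 in the Appendix. The constant $C$ that we obtain is large.

## 4 Theorem 1: The Lower Plans

In Sections 4 and 5 we fix a one-bidder IC-IR mechanism $M$ with allocation $q$ and utility $u$. Let $\mu$ be the law of $X$, and put
$$U=E\,u(X),\qquad \pi_j(s,z)=\Pr\{q_j(z,X_{-j})\ge s\}.$$
For $z<z'$ in $T_j$, incentive compatibility gives
$$(z'-z)\,q_j(z,x_{-j})\le u(z',x_{-j})-u(z,x_{-j})\le(z'-z)\,q_j(z',x_{-j}).\tag{1}$$
Thus $u$ is nondecreasing, and $q_j$ is nondecreasing in $x_j$.

This section reproduces the part of the allocation that $M$ grants with substantial probability.

**Theorem 4.1.** *Let $K\ge1$, and let $a^0$ be a plan with $a_j^0(z)\le2K\sup_s s\,\pi_j(s,z)^2$ for all $j,z$. There is a ladder with plans $a^0\ge\dots\ge a^H$, ties broken toward the higher plan, and rent $O(KU)$, such that conditioned on any event $X_j=z$:*

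*(i) the bidder takes $a^0$ with probability at least $1/2$;*

*(ii) for every $s\le a^0_j(z)$, his allocation of item $j$ is at least $s$ with probability at least $\pi_j(s,z)$.*

### 4.1 Deviations

Below, $\nu$ and $\nu'$ are product measures on $\prod_jT_j$, and $KL(\nu)$ is the relative entropy of $\nu$ with respect to $\mu$. We say that $\nu'$ is *below* $\nu$ if each of its marginals is stochastically dominated by that of $\nu$. We use the following standard property of a product reference measure.

**Property P1.** For any distribution on $\prod_jT_j$, the relative entropies of its marginals sum to at most its own relative entropy.

Let $Y(x)=\sum_jY_j(x_j)$, where each $Y_j$ is nonnegative and nondecreasing. Define
$$\mathrm{dev}_t(Y)=\max_{KL(\nu)\le t}(EY-E_\nu Y),\qquad \mathrm{own}(Y)=\max_jEY_j.$$

**Lemma 4.1.** *Let $t>0$.*

*(a) $\mathrm{dev}_{vt}(Y)\le v\,\mathrm{dev}_t(Y)$ for $v\ge1$.*

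*(b) $\Pr\{Y<EY-\mathrm{dev}_t(Y)\}<e^{-t}$.*

*(c) $\Pr\{Y(z,X_{-j})<EY-\mathrm{dev}_t(Y)-\mathrm{own}(Y)\}<e^{-t}$ for all $j$ and $z$.*

**Proof.** For (a), replace each $\nu_j$ by $\frac1v\nu_j+(1-\frac1v)\mu_j$.

For (b), suppose that the event has probability $p>0$. Condition $\mu$ on it, and let $\nu$ be the product of the resulting marginals. Then $KL(\nu)\le\ln(1/p)$ by P1, while $E_\nu Y<EY-\mathrm{dev}_t(Y)$. Hence $\ln(1/p)>t$.

For (c), argue in the same way. The event does not involve $X_j$, so $\nu_j=\mu_j$, and $EY_j-Y_j(z)\le\mathrm{own}(Y)$. ∎

We describe $\nu$ by independent coins with biases $\eta_j(z)$, where $X_j$ is the least $z\in T_j$ whose coin shows heads. The largest point has bias 1. If $\eta^0$ denotes the biases of $\mu$ and $kl$ is the binary relative entropy, the chain rule gives
$$KL(\nu)=\sum_j\sum_{z\in T_j}\nu\{X_j\ge z\}\;kl\big(\eta_j(z),\eta^0_j(z)\big).\tag{2}$$
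Call $\nu$ *low* if $\eta\ge\eta^0$. Let $\nu\vee\nu'$ have the coordinatewise maximum of the two bias vectors. It lies below both measures. By Eq. 2, $KL(\nu\vee\mu)\le KL(\nu)$, so $\mathrm{dev}_t(Y)$ is attained at a low measure.

Raising one bias $\eta_j(z)$ amounts to replacing $X_j$ by $\min(X_j,z)$ with some probability $r$. We call this a *move*. The *walk* from $\nu$ to $\nu\vee\nu'$ raises the biases continuously, one at a time, in increasing order of $z$ within each item.

**Lemma 4.2.** *If $\nu$ and $\nu'$ are low, every measure on the walk has relative entropy at most $KL(\nu)+KL(\nu')$.*

**Proof.** Consider a term of Eq. 2. If its bias has not been raised, the term is at most the corresponding term for $\nu$. Otherwise its bias is at most that of $\nu'$, and all earlier biases of the item are at least those of $\nu'$. The term is then at most the corresponding term for $\nu'$. ∎

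### 4.2 Choosing the Plans

For $1\le h\le H$, put $\epsilon_h=e^{-2^h}$ and
$$B^h_j(z)=\max\{s:\pi_j(s,z)\ge1-\epsilon_h\},\qquad b^h=\min(B^h,a^0).$$
These are plans, and they decrease with $h$.

Let $G^\nu_j(y)=\nu\{X_j>y\}$. Let $m^\nu_j$ be the right derivative of the piecewise linear interpolation of $z\mapsto E_\nu u(z,X_{-j})$. By Eq. 1, $m_j^\nu$ is nondecreasing and $m_j^\nu(y)\ge E_\nu q_j(y,X_{-j})$.

Every event $\mathcal E$ satisfies $\nu(\mathcal E)\ln(1/\mu(\mathcal E))\le KL(\nu)+\ln2$. If $KL(\nu)\le2^h/8$ and $\mu(\mathcal E)\le\epsilon_h$, this gives $\nu(\mathcal E)\le1/2$. Consequently,
$$KL(\nu)\le2^h/8\quad\Longrightarrow\quad m_j^\nu\ge b_j^h/2\ \text{ for all }j.\tag{3}$$

For $z\in T_j$, define
$$\Phi_j(\nu,z)=E_\nu\big(u(X)-u(z,X_{-j})\big)^+=\int_zm^\nu_jG^\nu_j .$$
We say that $\nu$ *holds* a plan $a$ if $\Phi_j(\nu,z)\ge\frac12\int_za_jG_j^\nu$ for all $j$ and $z\in T_j$.

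A move at $(j,z)$ lowers $E_\nu u$ by $r\,\Phi_j(\nu,z)$, and it lowers $E_\nu V$ by $r\int_za_jG_j^\nu$. So, if $a$ is held, the first decrease is at least half of the second.

If $\nu'$ is below $\nu$, couple them so that $X'\le X$. Since $u(z,X'_{-j})\le u(z,X_{-j})$, we get
$$\Phi_j(\nu',z)\ge\Phi_j(\nu,z)-(E_\nu u-E_{\nu'}u).\tag{4}$$

Now suppose that $\nu$ holds $a$, and that $b\le a$ is a plan. For $\Delta\ge0$, define a plan by
$$a_j^{(\Delta)}=\max\big(b_j,\min(a_j,\lambda_j)\big),$$
where $\lambda_j\in[0,1]$ is least subject to $\int_{l_j}(a_j-a_j^{(\Delta)})G_j^\nu\le2\Delta$. This integral then equals $\min\big(2\Delta,\int_{l_j}(a_j-b_j)G^\nu_j\big)$.

**Lemma 4.3.** *Suppose that $\nu'$ is below $\nu$, that $E_\nu u-E_{\nu'}u\le\Delta$, and that $m^{\nu'}_j\ge b_j/2$ for all $j$. Then $\nu'$ holds $a^{(\Delta)}$.*

**Proof.** Fix $j$ and drop it from the notation. If $\lambda=0$, then $a^{(\Delta)}=b$ and the claim is immediate. Otherwise the integral above equals $2\Delta$. Let $z_1$ be the least support point with $a(z_1)>\lambda$, or the largest support point if there is none. The two plans agree below $z_1$. For $z\le z_1$, Eq. 4 therefore gives
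$$\Phi(\nu',z)\ge\tfrac12\int_zaG^\nu-\Delta=\tfrac12\int_za^{(\Delta)}G^\nu\ge\tfrac12\int_za^{(\Delta)}G^{\nu'}.$$
Let $z_1<z<\max T_j$. From $z_1$ on, $a^{(\Delta)}=\max(b,\lambda)$. If $m^{\nu'}(z)\ge\lambda/2$, then $m^{\nu'}\ge a^{(\Delta)}/2$ from $z$ on, which suffices. If not, then $m^{\nu'}<a^{(\Delta)}/2$ on $[z_1,z)$, and the inequality at $z_1$ implies the one at $z$. ∎

Given plans $a^0\ge\dots\ge a^H$ with utilities $V^h$, put $V^{H+1}=0$ and $Y^h=V^h-V^{h+1}$.

**Lemma 4.4.** *There are plans $a^0\ge a^1\ge\dots\ge a^H$ with $a^h\ge b^h$ for $h\ge1$ and*
$$\sum_{h=1}^H\Big(\mathrm{dev}_{2^h/16}(Y^h)+\mathrm{own}(Y^h)\Big)\le8U.$$

**Proof.** We construct the plans together with low measures $\nu^0=\mu,\nu^1,\dots,\nu^H$, each below the previous one, such that $KL(\nu^h)\le2^h/8$ and $\nu^h$ holds $a^h$ for $h\ge1$.

In stage $h$, let $\nu=\nu^{h-1}$, $b=b^h$ and $a=a^{h-1}$. In stage 1 use $a=b^1$ instead, which $\mu$ holds by Eq. 3. Let $V^{(\Delta)}$ be the utility of $a^{(\Delta)}$, and put
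$$\Gamma(\Delta)=\max\big\{(E_\nu-E_{\nu\vee\nu'})V^{(\Delta)}:\ \nu'\text{ low},\ KL(\nu')\le2^h/16\big\}.$$
This function is nonnegative and bounded. It is $2k$-Lipschitz, because $0\le G_j^\nu-G_j^{\nu\vee\nu'}\le G_j^\nu$. Hence $\Gamma(\Delta_h)=2\Delta_h$ for some $\Delta_h\ge0$. Set $a^h=a^{(\Delta_h)}$, and walk from $\nu$ to $\nu\vee\nu'$ for a maximizing $\nu'$.

By Lemma 4.2, the relative entropy stays at most $2^h/8$. By Eq. 3 and Lemma 4.3, $a^h$ is held as long as the mean of $u$ has fallen by at most $\Delta_h$. The whole walk lowers the mean of $V^h$ by $2\Delta_h$, so the fall in the mean of $u$ must reach $\Delta_h$. Let $\nu^h$ be the first measure at which it does. Then
$$(E_{\nu^{h-1}}-E_{\nu^h})V^h\le2\Delta_h,\qquad \sum_h\Delta_h+E_{\nu^H}u=U.$$

Put $L_h=(E_\mu-E_{\nu^h})Y^h$. Exchanging the order of summation gives
$$\sum_{h=1}^HL_h=\sum_{h=1}^H(E_{\nu^{h-1}}-E_{\nu^h})V^h\le2U.$$
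Let a low measure $\nu'$ attain $\mathrm{dev}_{2^h/16}(Y^h)$. Both $Y^h$ and $V^h-Y^h$ are nondecreasing, so
$$\mathrm{dev}_{2^h/16}(Y^h)\le(E_\mu-E_{\nu^{h-1}})Y^h+(E_{\nu^{h-1}}-E_{\nu^{h-1}\vee\nu'})V^h\le L_h+2\Delta_h.$$
These bounds sum to at most $4U$.

Finally, $EY_j^h\le L_h+E_{\nu^h}Y^h_j$. For $h<H$, the last term is at most $2\Delta_{h+1}$ by the definition of $a^{h+1}$. For $h=H$, it is at most $2\Phi_j(\nu^H,l_j)\le2E_{\nu^H}u$. These bounds also sum to at most $4U$. ∎

We write $\varphi(y)=(1+y)\ln(1+y)-y$ for $y\ge-1$. Recall that $\varphi(y)\ge y^2/(2+2y/3)$.

**Lemma 4.5.** *$\mathrm{own}(Y^0)\le2KU$ and $\mathrm{dev}_1(Y^0)\le4eKU$.*

**Proof.** We have $a_j^0\le2Km_j^\mu$, so $EY_j^0\le2K\Phi_j(\mu,l_j)\le2KU$.

Let a low measure $\nu$ attain $\mathrm{dev}_1(Y^0)$, and let $1+y_j$ be the density of $\nu_j$. For $0\le\alpha\le1/2$, let $\nu_\alpha$ have marginal densities $1+\alpha y_j$. Then
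$$E\frac1{1+\alpha y_j}=1+E\frac{\alpha^2y_j^2}{1+\alpha y_j}\le1+E\frac{y_j^2}{4+2y_j}\le1+E\varphi(y_j).$$
The product of these bounds is at most $e^{KL(\nu)}\le e$. By Cauchy–Schwarz, $\nu_\alpha(\mathcal E)\ge\mu(\mathcal E)^2/e$ for every event $\mathcal E$. Hence $m_j^{\nu_\alpha}\ge a_j^0/(2eK)$, and
$$-\frac{d}{d\alpha}E_{\nu_\alpha}u=\sum_j\int_{l_j}m_j^{\nu_\alpha}(G_j^\mu-G_j^\nu)\ge\frac{\mathrm{dev}_1(Y^0)}{2eK}.$$
Integrate over $0\le\alpha\le1/2$ and use $u\ge0$. ∎

### 4.3 Choosing the Fees

We now prove Theorem 4.1. For $0\le h\le H$, let $\sigma_h=\mathrm{dev}_{2^{h+2}}(Y^h)+\mathrm{own}(Y^h)$. Lemmas 4.1(a), 4.4 and 4.5 give $\sum_h\sigma_h=O(KU)$.

Give plan $h$ the fee $\sum_{g\ge h}(EY^g-\sigma_g)$. Its utility after the fee is then $\sum_{g\ge h}\xi_g$, where $\xi_g=Y^g-EY^g+\sigma_g$. By Lemma 4.1(c),
$$\Pr\{\xi_g<0\mid X_j=z\}<e^{-2^{g+2}}.$$
For $g=H$ this is less than $\omega^k$. So $\xi_H\ge0$ always, and the ladder is IR.

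The bidder takes a plan of index greater than $h$ only if $\xi_g<0$ for some $g\ge h$. For $h<H$, this has conditional probability at most $2e^{-2^{h+2}}\le\epsilon_{h+1}$. The case $h=0$ proves (i).

For (ii), let $h$ be the largest index with $s\le B_j^h(z)$, or $h=0$ if there is none. Plans $0,\dots,h$ all allocate at least $s$. If $h=H$, we are done. Otherwise $\pi_j(s,z)<1-\epsilon_{h+1}$, and (ii) follows.

The rent is at most $\sum_gE\xi_g^+=\sum_g(\sigma_g+E\xi_g^-)$. By Lemma 4.1(a) and (b), $\Pr\{EY^g-Y^g>v\sigma_g\}\le e^{-v}$ for $v\ge1$. Thus $E\xi_g^-\le\sigma_g$, and the rent is $O(KU)$. ∎

## 5 Theorem 1: The Premium Plan

We now add one plan above $a^0$ to recover the surplus that $M$ creates on rare events.

### 5.1 Pieces and Offers

Let $\beta_j(s)$ be the left derivative of $\kappa_j$ at $s\in(0,1]$. We may assume that $\kappa_j(0)=0$. Think of item $j$ as a continuum of *slices* $s$, where slice $s$ has net value $z-\beta_j(s)$ to a bidder of value $z$. An allocation $b$ consists of the slices in $(0,b]$.

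Let $K$ be a large absolute constant, to be fixed at the end of this section. Let $d_j(z)$ be the least integer power of two that is at least $K\sup_ss\,\pi_j(s,z)^2$, or $0$ if the supremum is $0$. Define
$$a^0_j(z)=\min\big(d_j(z),\ |\{s:\beta_j(s)\le z\}|\big).$$
Let $L_0$ be the ladder that Theorem 4.1 gives for this plan. It allocates no slice of negative net value. By part (ii) of that theorem,
$$S_\kappa(L_0)\ge S_\kappa(M)-w,\qquad w=\sum_jE\int_{d_j(X_j)<s\le1}\pi_j(s,X_j)\,(X_j-\beta_j(s))^+\,ds.\tag{5}$$

We split the missing allocation into pieces. Fix an item $j$. For $i\ge0$, *block* $i$ consists of the slices $s\in(2^{-i-1},2^{-i}]$. Its *cutoff* $p_i$ is the least $z\in T_j$ with $d_j(z)\ge2^{-i}$, or $\infty$ if there is none. For $s$ in block $i$, we have $s>d_j(z)$ exactly when $z<p_i$.

Let $\theta(s)$ be the least $z\in T_j$ with $z\ge\beta_j(s)$ and $q_j(z,X_{-j})\ge s$, or $\infty$ if there is none. It is a function of $X_{-j}$. Put $\tau_0=0$ and $\tau_\ell=Ue^{2^\ell}$ for $\ell\ge1$. When $\theta(s)<p_i<\infty$, define:

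- the *lag* $D\ge1$, by $d_j(\theta(s))=2^{-i-D}$;
- the *level* $\ell\ge0$, by $\tau_\ell<u(p_i,X_{-j})\le\tau_{\ell+1}$.

Both exist, because $\pi_j(s,\theta(s))>0$ and, by Eq. 1, $u(p_i,X_{-j})>0$.

The *piece* $g=(j,i,D,\ell)$ has density
$$r_g(s,z)=\Pr\{\theta(s)\le z,\ \text{the lag is }D,\ \text{the level is }\ell\}$$
for $s$ in block $i$ and $z<p_i$, and density $0$ elsewhere. It has cutoff $p_g=p_i$ and *origin* $o_g=p_{i+D}$. We write $D_g$ for its lag and put $\delta_g=\Pr\{X_j\ge p_g\}$. A block with $p_i=\infty$ forms a single piece with no level, with density $\Pr\{\theta(s)\le z\}$ and origin $l_j$. We discard null pieces, and finitely many remain.

For each piece, $r_g(s,\cdot)$ is nondecreasing below $p_g$, and it vanishes below $o_g$ and below $\beta_j(s)$. Also $o_g<p_g$. On the region $s>d_j(z)$, $z\ge\beta_j(s)$, the densities sum to $\pi_j(s,z)$. Since $Ks\,\pi_j(s,z)^2\le d_j(z)$, we have
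$$\sum_gr_g\le K^{-1/2},\qquad r_g\le(2^{1-D_g}/K)^{1/2}\ \text{ if }p_g<\infty.\tag{6}$$
For the second bound, apply that inequality at the largest $z$ with $d_j(z)=2^{-i-D}$.

In formulas involving a piece $g$, the index $j$ denotes its item. Define
$$Z_g(z)=\int_{l_j}^z\!\int_0^1r_g(s,y)\,ds\,dy,\qquad w_g(z)=\int_0^1r_g(s,z)\,(z-\beta_j(s))\,ds.$$
These are the utility and the net surplus that the piece adds to a plan. We have $\sum_gEw_g=w$. For $z\ge p_g$, the function $Z_g$ equals a constant $\zeta_g>0$; put $\zeta_g=0$ if $p_g=\infty$. Below the cutoff, the monotonicity of $r_g$ gives
$$Z_g(z)\le w_g(z)\qquad(z<p_g).\tag{7}$$
So the rent of types below the cutoff is covered by the surplus they create. Only the jump $\zeta_g\mathbf 1\{z\ge p_g\}$ has to be controlled.

**Definition 5.1.** An *offer* consists of multipliers $c_g\ge0$ and a surcharge $v\ge0$. Put $J^c(x)=\sum_gc_g\zeta_g\mathbf 1\{x_j\ge p_g\}$. The offer has

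- *cost* $E(J^c-v)^+$;
- *size* $\sup_{j,s,z}\sum_{g\text{ of item }j}c_gr_g(s,z)$;
- *delivery* $c_g\Pr\{J^c\ge v\mid X_j=o_g\}$ to piece $g$.

A *scheme* is a finite list of offers. Its cost, size and deliveries are the sums over the list.

Multiplying $(c,v)$ by a positive number multiplies all three quantities by that number. Schemes can therefore be added, scaled and averaged.

**Theorem 5.1.** *For a sufficiently large absolute constant $K$, there is a scheme of size at most $1$ and cost $O(U+w)$ that delivers at least $8$ to every piece.*

**Proof of Theorem 1 from Theorem 5.1.** Draw each offer with probability equal to its size, and rescale it to size 1. Use the zero offer with the remaining probability. The expected cost and deliveries are those of the scheme.

Given the offer $(c,v)$, add to $L_0$ the *premium plan*
$$a^0_j(z)+\sum_{g\text{ of item }j}c_g\int_0^1r_g(s,z)\,ds.$$
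Its fee is that of $a^0$ plus $v$, and ties are broken in its favor.

This is a plan. Indeed, a slice $s$ of block $i$ enters it with weight $\sum_gc_gr_g(s,z)\le1$ for $z<p_i$, and with weight $\mathbf 1\{z\ge\beta_j(s)\}$ for $z\ge p_i$. This weight is nondecreasing in $z$. Lower slices are cheaper, so the premium plan's net surplus exceeds that of $a^0$ by at least $Q(x)=\sum_gc_gw_g(x_j)$. The net surplus of $a^0$ is in turn at least that of every lower plan.

Call the random ladder $L$, and let $W$ be the expectation of $Q\cdot\mathbf 1\{\text{the premium plan is taken}\}$. By Eq. 7, taking the premium plan raises the bidder's utility by at most $(J^c-v)^+ +Q$. Hence, for an absolute constant $C_1\ge2$,
$$E\,S_\kappa(L)\ge S_\kappa(M)-w+W,\qquad E\,RENT(L)\le C_1(U+w)+W.$$

The premium plan is taken whenever $a^0$ is best in $L_0$ and $J^c\ge v$. Both events are increasing. By Harris's inequality [9], increasing events of independent variables are nonnegatively correlated. Apply it conditionally on $X_j=z$, for $z\ge o_g$. Together with Theorem 4.1(i), it gives $W\ge\frac12\cdot8\sum_gEw_g=4w$. With $C=C_1$,
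$$E\Big[S_\kappa(L)-\tfrac1CRENT(L)\Big]\ge S_\kappa(M)-w+\tfrac12W-(U+w)\ge S_\kappa(M)-U.$$
Some realization of $L$ satisfies the same bound. ∎

In the rest of this section, implied constants do not depend on $K$.

### 5.2 An Entropy Bound for One Level

Fix a level $\ell$ that has pieces, so that $U>0$. Put $t=2^\ell$ and
$$\bar u=\min(u,\tau_{\ell+1})\,\mathbf 1\{u>\tau_\ell\},\qquad \Lambda_\ell=E\bar u+2^{-\ell}U+\sum_{g\text{ of level }\ell}Ew_g.$$
The functions $\bar u$ of all levels sum to at most $3u$. Therefore
$$\sum_\ell\Lambda_\ell\le5U+w.\tag{8}$$
Until the last paragraph of Section 5.4, we consider only pieces of level $\ell$ and measure money in units of $\Lambda_\ell$. Then $\bar u$ is nondecreasing, $E\bar u\le1$ and $\bar u\le e^{3t}$.

Summing over the pieces of item $j$, define
$$J_j(z)=\sum_g\zeta_g\mathbf 1\{z\ge p_g\},\qquad P_j(z)=\sum_gZ_g(z)\mathbf 1\{z<p_g\}.$$
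Let $f_j(z)=E\,\bar u(z,X_{-j})$. By Eq. 7, $\sum_jEP_j\le1$.

**Lemma 5.1.** *We have $J_j\le f_j$, and hence $EJ_j\le1$. Moreover, with $X'$ an independent copy of $X$,*
$$\sum_jE\big[J_j\ln J_j;\ J_j\ge4\big]=O(t),\tag{9}$$
$$\sum_jE\big[(J_j(X_j)-J_j(X_j'))^2;\ J_j(X_j)<4,\ J_j(X_j')<4\big]=O(t).\tag{10}$$

**Proof.** We first show that, for $z<z'$ in $T_j$,
$$J_j(z')-J_j(z)\le f_j(z')-f_j(z)+P_j(z).\tag{11}$$
Fix $X_{-j}$. Consider the blocks $i$ with $z<p_i\le z'$ and $\tau_\ell<u(p_i,X_{-j})\le\tau_{\ell+1}$. The left side of Eq. 11 is the expectation of the sum, over these blocks, of
$$\int_{l_j}^{p_i}\big|\{s\text{ in block }i:\theta(s)\le y\}\big|\,dy.$$
The parts with $y<z$ contribute at most $P_j(z)$ in expectation. If $p$ is the largest of these cutoffs, the remaining parts sum to at most
$$\int_z^pq_j(y,X_{-j})\,dy\le u(p,X_{-j})-u(z,X_{-j})\le\bar u(z',X_{-j})-\bar u(z,X_{-j}).$$
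The last step uses $\bar u(p,X_{-j})=u(p,X_{-j})$ and $\bar u\le u$. This proves Eq. 11. Taking $z=l_j$ gives $J_j\le f_j$.

The function $1+\bar u-E\bar u$ is a probability density bounded by $e^{4t}$. Its marginals are $1+y_j$, where $y_j=f_j-Ef_j$. By P1,
$$\sum_jE\varphi(y_j)\le4t.$$
If $J_j\ge4$, then $\varphi(y_j)\ge\varphi(J_j-1)\ge\frac14J_j\ln J_j$. This proves Eq. 9.

If $z<z'$ and $J_j(z')<4$, then Eq. 11 bounds $J_j(z')-J_j(z)$ by $\min(4,|y_j(z)|+|y_j(z')|+P_j(z))$. The square of this is $O(\varphi(y_j(z))+\varphi(y_j(z'))+P_j(z))$, which proves Eq. 10. ∎

Call $J_j(p_g)$ the *height* of $g$. Since $J_j$ is nondecreasing, Eq. 9 gives
$$\sum_{g:\ J_j(p_g)\ge4}\delta_g\zeta_g\ln J_j(p_g)=O(t).\tag{12}$$

Put $R=e^{t/40}$. Let $I_j$ be the set of $z\in T_j$ with $\Pr\{u(z,X_{-j})>\tau_\ell\}\ge2e^{-t/4}$. Call $g$ *free* if its height is at least $\max(4,R)$ or if $p_g\in I_j$.

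**Lemma 5.2.** *The free pieces satisfy $\sum_g\delta_g\zeta_g=O(1)$. Every other piece satisfies*
$$r_g\le2K^{-1/4}\,2^{-D_g/4}R^{-5}.\tag{13}$$

**Proof.** Pieces of large height contribute $O(1)$ by Eq. 12. The sets $I_j$ are empty if $\ell=0$, so suppose that $\ell\ge1$.

Let $N=\sum_j\mathbf 1\{X_j\in I_j\}$ and $\lambda=EN$. We have $\Pr\{u>\tau_\ell\}\le e^{-t}$ and $\mathrm{Var}\,N\le\lambda$. Hence
$$2\lambda e^{-t/4}\le E[N;\ u>\tau_\ell]\le\lambda e^{-t}+\sqrt\lambda\,e^{-t/2},$$
and so $\lambda\le e^{-t/2}$. Each $I_j$ is upward closed. The pieces with $p_g\in I_j$ therefore contribute at most
$$\sum_jE[f_j;\ X_j\in I_j]=E[\bar uN]\le6+e^{3t}E\binom N7\le6+e^{3t}\lambda^7\le7.$$

If $g$ is not free, then $r_g\le\Pr\{u(p_g,X_{-j})>\tau_\ell\}<2e^{-t/4}$. Eq. 13 follows by taking the geometric mean of this bound and the second bound in Eq. 6. ∎

### 5.3 Product Schemes

The next lemma uses a list of surcharges to imitate a change of product measure.

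Assign weights $0\le\psi_g\le2^{D_g/8}\zeta_g$ to the pieces that are not free. Let $\Psi_j(z)=\sum_g\psi_g\mathbf 1\{z\ge p_g\}$, summed over such pieces of item $j$. We allow two cases:

- $B=e$ and $\gamma=1$;
- all $\psi_g\in\{0,1\}$, $\ 2\le B\le1+R^2$ and $\gamma=B-1$.

Put $F_j=B^{\Psi_j}$, and let $K_j$ be the relative entropy of the density $F_j/EF_j$.

**Lemma 5.3.** *There is a scheme of cost at most $1$ and size $O(K^{-1/4}/R)$ that delivers at least*
$$\frac{\gamma\psi_g}{2\zeta_g}\cdot\frac{F_j(o_g)}{EF_j}$$
*to every non-free piece $g$ with $F_j(o_g)\le6R$ and $\sum_{j'\ne j}K_{j'}\le t/80$.*

**Proof.** Let $\Psi=\sum_j\Psi_j$ and $Z=\prod_jEF_j$. The function $\rho=B^\Psi/Z$ is the density of a product measure $\nu$. Let $\mathfrak m$ be the measure on the finite range of $\Psi$ such that, at each point $y$ of that range,
$$\mathfrak m(-\infty,y]=\gamma\min(B^y/Z,\ 50R^2).$$
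For each $v$ in the range, take the offer with multipliers $\psi_g/\zeta_g$ and surcharge $v$, and scale it by $\mathfrak m\{v\}$.

The total cost is $E\int_{-\infty}^{\Psi}\mathfrak m(-\infty,y]\,dy$. The integral is at most $\rho$. In the first case this follows by integrating $e^y$. In the second it follows from $\sum_{0\le y<\Psi}(B-1)B^y\le B^\Psi$. So the cost is at most 1.

Pieces of this level overlap only if they have the same item and block. By Eq. 13, the size is at most
$$50\gamma R^2\sum_{D\ge1}2^{D/8}\cdot2K^{-1/4}2^{-D/4}R^{-5}=O(K^{-1/4}/R),$$
where we used $\gamma\le R^2$.

The delivery to $g$ is $(\gamma\psi_g/\zeta_g)\,E[\min(\rho,50R^2)\mid X_j=o_g]$. Let $\rho_{-j}$ be the product of the density factors other than the $j$-th. Then $E_\nu(\ln\rho_{-j})^+\le t/80+1$, so $\nu\{\rho_{-j}\le e^2R\}\ge1/2$. On this event, with $X_j=o_g$, we have $\rho\le6e^2R^2\le50R^2$. The conditional expectation is therefore at least $F_j(o_g)/(2EF_j)$. ∎

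**Lemma 5.4.** *Let $\mathcal G$ be a set of non-free pieces with $\zeta_g>2^{-D_g/8}$. Let $2\le B\le1+R^2$ and $T>0$. Suppose that the numbers*
$$\alpha_g=\frac{\zeta_g}T\Big(\delta_g+\frac1{B-1}\Big),\qquad g\in\mathcal G,$$
*sum to at most $1$ within each item, and that $\sum_{g\in\mathcal G}\delta_g\zeta_g\ln\min(B,1/\delta_g)\le Tt/320$. Then a scheme of cost at most $4T$ and size $O(TK^{-1/4}/R)$ delivers at least $1$ to every piece of $\mathcal G$.*

**Proof.** Independently for each item, select at most one piece, choosing $g$ with probability $\alpha_g$. Give the selected pieces weight 1 and the others weight 0, and apply Lemma 5.3.

If $g$ is selected, then $F_j(o_g)=1$ and $EF_j=1+\delta_g(B-1)$. Thus $\alpha_g=\zeta_gEF_j/(T(B-1))$. Also,
$$K_j\le\frac{\delta_gB}{EF_j}\ln\min(B,1/\delta_g).$$
The expectation of $\sum_jK_j$ over the selection is therefore at most $t/160$. Given that $g$ is selected, the other items satisfy the entropy condition of Lemma 5.3 with probability at least $1/2$. The average delivery to $g$ is then at least
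$$\frac{\alpha_g}2\cdot\frac{B-1}{2\zeta_gEF_j}=\frac1{4T}.$$
Average the schemes over the selection, and scale by $4T$. ∎

### 5.4 Proof of Theorem 5.1

We divide the non-free pieces of level $\ell$ into three cases. Let $A$ be a large absolute constant.

**Case 1: the height is less than $4$, or $\zeta_g\le2^{-D_g/8}$.** Fix an item, and let $J'$ be the part of $J_j$ contributed by these pieces. Give them the weights
$$\psi_g=\frac{\zeta_g}{A+J'(o_g)},$$
give all other pieces weight 0, and take $B=e$.

Say that $g$ *straddles* $y\in T_j$ if $o_g<y\le p_g$. If $y^-$ is the support point preceding $y$, this means $2^{-i-D}\le d_j(y^-)<2^{-i}$. So at most $D$ pieces of lag $D$ straddle $y$. The total of $\zeta_g$ over the pieces of Case 1 that straddle $y$ is therefore at most $4+\sum_DD\,2^{-D/8}$. We take $A$ larger than this number.

We claim that
$$1+J'/A\ \le\ F_j\ \le\ e\,(1+J'/A).\tag{14}$$
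Since $o_g<p_g$, comparison with the integral of $1/(A+y)$ gives
$$\sum_{p_g\le z}\frac{\zeta_g}{A+J'(p_g)}\ \le\ \ln\Big(1+\frac{J'(z)}A\Big)\ \le\ \Psi_j(z).$$
The two outer expressions differ by at most
$$\sum_y\Big(\frac1{A+J'(y^-)}-\frac1{A+J'(y)}\Big)\sum_{g\text{ straddles }y}\zeta_g\ \le\ 1.$$
This proves Eq. 14.

Next we bound the entropy. The increments of $\Psi_j$ are at most $1/A$ times those of $J_j$. Together with Eq. 14, this gives, for $z<z'$,
$$F_j(z')-F_j(z)\le\begin{cases}e\,(J_j(z')-J_j(z))/A&\text{if }J_j(z')<4,\\ 2e\,J_j(z')/A&\text{in all cases.}\end{cases}$$
Let $\chi(y)=|y|\ln(1+|y|)$. This function is convex, and $\varphi\le2\chi$. Since $EF_j\ge1$, Jensen's inequality gives
$$K_j=E\varphi(F_j/EF_j-1)\le2E\chi\big(F_j(X_j)-F_j(X'_j)\big).$$
Now use $\chi(y)\le y^2$ and Eq. 10 when both values of $J_j$ are below 4. Otherwise use Eq. 9 and $\chi(cy)\le c\chi(y)$ for $0\le c\le1$. We obtain $\sum_jK_j=O(t/A)$, which is at most $t/80$ for large $A$.

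By Eq. 14, $EF_j\le2e$. Also $F_j(o_g)\le6R$, because $g$ is not free. Lemma 5.3 and the lower bound in Eq. 14 now give delivery at least $1/(4eA)$ to every piece of Case 1. We scale this scheme by $4eA$.

Each remaining piece has $\zeta_g>2^{-D_g/8}$, and height in $[2^m,2^{m+1})$ for some $m\ge2$ with $2^m<R$. Call $m$ its *band*. Within one item and one band, $\sum_g\zeta_g\le2^{m+1}$. Put
$$\eta_m=\frac mt\sum_{g\text{ in band }m}\delta_g\zeta_g.$$
By Eq. 12, $\sum_m\eta_m=O(1)$.

**Case 2: $\delta_g\le4^{-m}$.** For each band $m$, apply Lemma 5.4 to these pieces with $B=1+4^m$ and $T=A(\eta_m+2^{-m})$. Within an item,
$$\sum_g\alpha_g\le\frac{2^{m+1}\cdot2\cdot4^{-m}}{A\,2^{-m}}=\frac4A.$$
The second sum in that lemma is $O(\eta_mt)$. Both conditions thus hold for large $A$. The values of $T$ sum to $O(A)$ over all bands.

**Case 3: $\delta_g>4^{-m}$.** Apply Lemma 5.4 once, to these pieces of all bands, with $B=1+R^2$ and $T=A$. Here $\delta_g>R^{-2}$, so within an item $\sum_g\alpha_g\le2EJ_j/A\le1$. Since $\ln(1/\delta_g)\le m\ln4$, the second sum is $O(t)$. Again both conditions hold for large $A$.

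Fix $A$ and return to the original units. The non-free pieces of level $\ell$ receive delivery at least 1, at cost $O(\Lambda_\ell)$ and size $O(K^{-1/4}e^{-2^\ell/40})$. We serve the free pieces of all levels, and the pieces with infinite cutoff, by one offer with multipliers 1 and surcharge 0. It delivers 1 to each of them. Its cost is $O(\sum_\ell\Lambda_\ell)$ by Lemma 5.2, and its size is at most $K^{-1/2}$ by Eq. 6. Add all these schemes and multiply by 8. By Eq. 8, the cost is $O(U+w)$. The size is $O(K^{-1/4})$, which is at most 1 for large $K$. This proves Theorem 5.1, and hence Theorem 1. ∎

## 6 Proof of Theorem 2

For random variables $b,b'$ with values in $[0,1]$, write $b\preceq b'$ if $Eb=Eb'$ and $E(b-s)^+\le E(b'-s)^+$ for all $s\in[0,1]$. Strassen's theorem [15] states that the two laws then have a coupling with $E[b'\mid b]=b$. Let $S_0$ denote net surplus with zero costs.

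**Lemma 6.1.** *For every one-bidder IC-IR mechanism $M$ there is a finitely supported random ladder $L$, with at most $H+2$ plans, whose allocation $b$ satisfies $b_j\preceq q_j(X)$ for every $j$, and for which*
$$E\Big[S_0(L)-\tfrac1CRENT(L)\Big]\ge S_0(M)-RENT(M).$$
*The law of $b_j$ is taken over both $X$ and $L$.*

**Proof.** Let $\Sigma_j$ consist of $0$, $1$ and the values of $q_j$. Between consecutive points of $\Sigma_j$, the function $E(q_j-s)^+$ is linear in $s$, while $E(b_j-s)^+$ is convex. It thus suffices to compare them on $\Sigma_j$.

To a ladder with allocation $b$, associate the vector
$$\Big(S_0(L)-\tfrac1CRENT(L),\ \ (Eb_j)_j,\ \ \big(E(b_j-s)^+\big)_{j,\,s\in\Sigma_j}\Big).$$
In Theorem 1 we may raise all fees equally until some type has utility zero, and delete unused plans. All fees then have absolute value at most $\sum_j(\max T_j-l_j)$. Ladders with at most $H+2$ plans and such fees, with any optimal assignment of types to plans, form a compact set. Let $\mathcal K$ be the convex hull of their vectors. It is compact.

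Let $v_M$ be the analogous vector for $M$, with first coordinate $S_0(M)-RENT(M)$. Let $\mathcal T$ be the closed convex set of vectors whose first coordinate is at least that of $v_M$, whose means equal those of $v_M$, and whose remaining coordinates are at most those of $v_M$. We must show that $\mathcal K$ meets $\mathcal T$.

If it does not, some linear functional has its maximum on $\mathcal K$ strictly below its infimum on $\mathcal T$. Its coefficient $\alpha$ on the first coordinate is nonnegative, and its coefficients on the last group of coordinates are nonpositive. So there are convex piecewise linear functions $\kappa_j$ such that
$$\alpha\Big(S_0(L)-\tfrac1CRENT(L)\Big)-\sum_jE\kappa_j(b_j)\ <\ \alpha\big(S_0(M)-RENT(M)\big)-\sum_jE\kappa_j(q_j)$$
for all these ladders. By compactness we may increase $\alpha$ slightly, and so assume that $\alpha>0$. This contradicts Theorem 1 for the costs $\kappa_j/\alpha$. ∎

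Now let $M$ be a BIC-BIR mechanism for $n$ bidders. The interim rule of bidder $i$ is a one-bidder IC-IR mechanism. Give him the random ladder of Lemma 6.1, and let $b_i^j$ be his bid on item $j$. Item $j$ is allocated as follows.

1. Independently for each $i$, draw a number $\hat b_i^j$ from Strassen's coupling conditioned on $b_i^j$. Its conditional mean is $b_i^j$. Under truthful reporting it has the law of $q_i^j(X_i)$.
2. Independently for each $i$, draw a surrogate type $\hat x_i$ from bidder $i$'s prior, conditioned on $q_i^j(\hat x_i)=\hat b_i^j$.
3. Run $M$ on the surrogates, and use its allocation of item $j$.

This rule sees only the bids on item $j$, and its output lies in $\mathcal A^j$. The surrogates of truthful opponents are independent and follow their priors. Bidder $i$ therefore wins with probability $E[\hat b_i^j\mid b_i^j]=b_i^j$. We have thus defined a Ladder Auction $M'$.

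Sum the inequality of Lemma 6.1 over the bidders, and subtract both sides from $FB$. This gives
$$DIST(M')+\tfrac1CRENT(M')\le DIST(M)+RENT(M).$$
Since $DIST(M')\ge0$ and $C\ge1$, we obtain $LOSS(M')\le C\cdot LOSS(M)$. ∎

The Corollary follows by taking $M$ optimal. In procurement, $FB=-c^*\le0$ and the expected payment is $c^*$ plus the loss.

## 7 Bayesian vs. Dominant Strategy Loss

We prove Theorem 3. Let each cost be 1 with probability $\delta=1/k$, and 0 otherwise. A seller's type is his set of expensive tasks.

Consider the following efficient rule. A task reported expensive by one seller goes to the other. A task reported expensive by neither is assigned by a fair coin. A task reported expensive by both goes to the seller who reported fewer expensive tasks, with ties broken by a fair coin.

Let $Y=1+\mathrm{Bin}(k-1,\delta)$ and $\rho(N)=\Pr\{Y>N\}+\frac12\Pr\{Y=N\}$. A seller who reports $N$ expensive tasks receives each of them with probability $\delta\rho(N)$. He receives any other task with probability at least $1/2\ge\delta\rho(N)$. Pay him
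$$N\delta\rho(N)+v(N),\qquad\text{where } v(N)=\delta\sum_{m>N}\rho(m).$$

A truthful seller with $N$ expensive tasks has utility $v(N)\ge0$. By reporting a set of size $N'$, he obtains at most $v(N')+(N'-N)\delta\rho(N')$. This is at most $v(N)$, because $\rho$ is nonincreasing. The mechanism is therefore BIC and BIR. Its rent is at most $2v(0)\le2\delta EY\le4/k$. The efficient cost is $k\delta^2=1/k$, so it pays at most $5/k$.

Now take any DSIC-DSIR mechanism. Let $a_1$ and $a_2$ be the probabilities with which the two sellers receive task $j$ at the profile $(\{j\},\{j\})$. At $(\emptyset,\{j\})$, the first seller can report $\{j\}$, so his utility is at least $a_1$. Likewise, the second seller's utility at $(\{j\},\emptyset)$ is at least $a_2$. Each of these two profiles has probability $p=\delta(1-\delta)^{2k-1}$, and $a_1+a_2=1$. Summing over $j$, the expected payment is at least
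$$kp=(1-1/k)^{2k-1}\ge1/16.$$
This proves (a).

For (b), let each value be $k+1$ minus the corresponding cost. Use the Bayesian mechanism above, and charge an additional $k+1$ for each item received. It is efficient, and its rent is at most $4/k$.

A DSIC-DSIR auction may have $a_1+a_2<1$. However, the profile $(\{j\},\{j\})$ has probability at least $p/k$, and leaving item $j$ unsold there wastes value $k$. Item $j$ thus contributes at least $p(a_1+a_2)+p(1-a_1-a_2)=p$ to the loss. The loss is again at least $1/16$. ∎

## Appendix

**Note 1: Proof of Theorem 4**

We may assume that $\sqrt N>32(R+1)$. Put $k_g=N^{g+1}$ for $g\ge0$. For $1\le g\le R+1$, group $g$ has $k_g$ items. Each is uniform on $\{B_g,B_g+\eta_g\}$, where
$$B_g=N\,4^{k_{g-1}},\qquad \eta_g=(k_gk_{g-1})^{-1/2}.$$

Sell each group as a bundle at its mean value minus 2. By Hoeffding's inequality, the bundle is refused with probability at most $e^{-8k_{g-1}}$. Its value is at most $k_g(B_g+1)\le e^{8k_{g-1}}$, so its distortion is at most 1. Its rent is at most 3. The optimal loss is therefore at most $4(R+1)$.

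Suppose that an IR menu of $R$ plans has loss less than $\sqrt N/8$. Say that a plan *keeps* group $g$ if $\sum_ja_j(B_g)\ge k_g/2$, where the sum is over the items of the group. Let $\mathcal E_g$ be the event that all items of the earlier groups are low. It has probability at least $N/B_g$.

For a plan that does not keep group $g$, the sum of $1-a_j(B_g)$ over the group's low items is at least $k_g/8$, except with probability $e^{-k_g/32}$. These exceptions have total probability at most $1/4$ over all the plans, and they are independent of $\mathcal E_g$. Outside them, choosing such a plan wastes at least $B_g$. Given $\mathcal E_g$, the chosen plan thus fails to keep group $g$ with probability at most $1/4+1/8$.

If the plan chosen at a type in $\mathcal E_g$ keeps an earlier group, then redrawing the earlier groups gives the bidder expected utility at least $\sqrt N/4$. Since the rent is less than $\sqrt N/8$, this has conditional probability less than $1/2$.

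Hence, for every $g$, some plan keeps group $g$ and no earlier group. These are $R+1$ distinct plans, a contradiction. The loss is therefore at least $\sqrt N/8$. ∎

## References

1. S. Alaei, H. Fu, N. Haghpanah, J. Hartline and A. Malekian. Bayesian optimal auctions via multi- to single-agent reduction. *EC*, 2012.
2. M. Armstrong. Price discrimination by a many-product firm. *Review of Economic Studies* 66, 1999.
3. M. Babaioff, N. Immorlica, B. Lucier and S. M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. *FOCS*, 2014.
4. Y. Bakos and E. Brynjolfsson. Bundling information goods: pricing, profits, and efficiency. *Management Science* 45, 1999.
5. Y. Cai, N. Devanur and S. M. Weinberg. A duality-based unified approach to Bayesian mechanism design. *STOC*, 2016.
6. Y. Cai and M. Zhao. Simple mechanisms for subadditive buyers via duality. *STOC*, 2017.
7. I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability* 12, 1984.
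8. M. Frick, R. Iijima and Y. Ishii. Multidimensional screening with precise seller information. 2026.
9. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society* 56, 1960.
10. J. Hartline, R. Kleinberg and A. Malekian. Bayesian incentive compatibility via matchings. *SODA*, 2011.
11. R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Mathematics* 28, 2014.
12. M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica* 75, 2007.
13. A. Kolesnikov, F. Sandomirskiy, A. Tsyvinski and A. Zimin. Beckmann's approach to multi-item multi-bidder auctions. Preprint, 2022.
14. W. Ma and D. Simchi-Levi. Reaping the benefits of bundling under high production costs. arXiv:1512.02300.
15. V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 1965.
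16. M. Talagrand. *The Generic Chaining*. Springer, 2005.
17. A. C.-C. Yao. An $n$-to-$1$ bidder reduction for multi-item auctions and its applications. *SODA*, 2015. arXiv:1406.3278.
18. A. C.-C. Yao. Dominant-strategy versus Bayesian multi-item auctions: maximum revenue determination and comparison. *EC*, 2017.
19. Z. Yin. Optimal multi-item auctions and the cost of dominant strategies. arXiv:2612.20462, 2026.
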